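# A Dichotomy for Sets of Star-Shaped Forbidden CSP Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooper and Escamocher classified the binary constraint satisfaction problems obtained by forbidding one irreducible pattern on two constraints. We ask what happens when several patterns are forbidden together, or when a pattern has points that can be merged. We prove a dichotomy that covers both situations and puts no bound on the number of constraints. Call a pattern a star if all its constraints share one variable. For every finite set of patterns, each a disjoint union of stars, the instances avoiding the set form a class that is either solvable in polynomial time or NP-complete. The criterion is decidable. The tractable cases are solved by singleton arc consistency, by graph matching, or by a decomposition combining the two. They include a single two-constraint pattern that is not reducible to any pattern in the known list.

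## 1 Introduction

An instance of the binary constraint satisfaction problem (CSP) asks for one value per variable such that the chosen values are pairwise compatible. One way to obtain tractable classes is to forbid a small configuration of compatible and incompatible values, called a pattern.

Complete classifications of this kind are scarce. Cohen et al. [3] treated patterns made of incompatibilities only, and Cooper and Živný [6] treated sets of forbidden triangles. Cooper and Escamocher [5] proved a dichotomy for a single irreducible pattern on two constraints. On three variables, they found five maximal tractable patterns $T_1,\dots,T_5$. Carbonnel et al. [1] showed that singleton arc consistency solves the classes defined by $T_2,\dots,T_5$ and by several larger patterns, including one three-constraint star.

An irreducible pattern has, in particular, no two points that can be merged. Forbidding a mergeable pattern amounts to forbidding a set of unmergeable ones, and a set can be tractable when none of its members is. So the following question is not answered by [5], even for sets of size one: *which sets of two-constraint patterns are tractable?*

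We answer it for all finite sets of patterns that are disjoint unions of stars (Theorem 1 and Corollary 1). Hardness requires a gadget that acts as a clause, a gadget that copies a truth value, and a way to connect them. The main work is to show that the class is tractable whenever one of these is missing, with no bound on domain size.

Several ingredients have precedents. Our clause gadgets are a non-backtracking variant of the permutable triples of Hell and Rafiey [10]. Lemma 10 is modelled on the fact that singleton arc consistency solves constraint languages with a majority polymorphism [2]. The connection between limited fan-out and matching was developed by Feder [8]. Lemma 13 uses the idea, from [5], of substituting values at several variables at once.

**Definition 1.** A *pattern* consists of a finite non-empty set of variables, a finite non-empty set $A_x$ of *points* for each variable $x$, and a set of edges between points of distinct variables. Each edge is labelled *compatible* ($a\sim b$) or *incompatible* ($a\not\sim b$). An *instance* is a pattern in which all such edges are present. A *solution* chooses one point per variable so that the chosen points are pairwise compatible.

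Our patterns carry no further structure, such as an order or disequalities between points.

In an instance, let $N_y(p)$ be the set of *supports* of $p$ at $y$, that is, the points of $A_y$ compatible with $p$. Put $N_y(S)=\bigcup_{p\in S}N_y(p)$. The constraint on two variables is *trivial* if all its edges are compatible. Otherwise the two variables are *neighbours*. The *degree* of a variable is its number of neighbours.

**Definition 2.** A pattern $P$ *occurs* in a pattern $P'$ if there is a map on points that preserves edges and their labels and induces an injective map on variables. Points of the same variable may have the same image. For a set $\mathcal F$ of patterns, $\mathrm{CSP}(\overline{\mathcal F})$ is the class of instances in which no member of $\mathcal F$ occurs. The set is *tractable* if this class can be solved in polynomial time, and *intractable* if the class is NP-complete.

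**Definition 3.** A *star* is a pattern with a variable, its *centre*, that contains an end of every edge. The other variables are its *leaves*. A *star forest* is a union of stars on disjoint sets of variables.

Every two-constraint pattern is a star forest.

## 2 Preprocessing and admissible instances

We use three standard polynomial-time operations. *Arc consistency* (AC) deletes a point with no support at some variable. *Singleton arc consistency* (SAC) deletes $p\in A_x$ if restricting $A_x$ to $\{p\}$ and establishing AC empties a domain. *Neighbourhood substitution* deletes $p\in A_x$ if another point $q\in A_x$ has $N_y(p)\subseteq N_y(q)$ for all $y\ne x$. These operations preserve solvability and introduce no pattern. An instance is rejected as soon as a domain becomes empty.

To *branch* on a set $Z$ of variables, we try each consistent assignment to $Z$, deleting $Z$ and all points incompatible with that assignment. This takes polynomial time when $|Z|$ is bounded.

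A *selection* from a set of star forests is obtained by replacing each forest by one of its stars.

**Lemma 1.** *A finite set $\mathcal F$ of star forests is intractable if some selection is intractable, and tractable if every selection is tractable.*

*Proof.* For each selection $\mathcal F'$ we have $\mathrm{CSP}(\overline{\mathcal F'})\subseteq\mathrm{CSP}(\overline{\mathcal F})$, which gives the first claim.

Let $I\in\mathrm{CSP}(\overline{\mathcal F})$. For each $P\in\mathcal F$, search greedily for occurrences of its stars on disjoint sets of variables. The search stops at a star that does not occur on the unused variables. These stars form a selection $\mathcal F'$. Branching on the boundedly many variables used in all the searches leaves instances of $\mathrm{CSP}(\overline{\mathcal F'})$. ∎

From now on, $\mathcal F$ is a finite set of stars, each with at most $m$ variables. Let $I^+$ be the instance $I$ together with $m$ new one-point variables that are compatible with everything.

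**Definition 4.** An instance $I$ is *admissible* if $I^+\in\mathrm{CSP}(\overline{\mathcal F})$.

Admissible instances belong to $\mathrm{CSP}(\overline{\mathcal F})$, and their subinstances are admissible.

**Lemma 2.** *If admissible instances can be solved in polynomial time, then $\mathcal F$ is tractable.*

*Proof.* Instances with at most $m$ variables are solved by enumeration. Given a larger $I\in\mathrm{CSP}(\overline{\mathcal F})$, branch on $m$ variables. For each resulting instance $J$, the instance $J^+$ is isomorphic to a subinstance of $I$. ∎

The *star of an instance at $x$* consists of $x$, its neighbours, and the constraints between $x$ and those neighbours.

**Lemma 3.** *If each star of $J$ occurs in some admissible instance, then $J$ is admissible.*

*Proof.* Suppose that $P\in\mathcal F$ occurs in $J^+$ with its centre at a variable $x$ of $J$. Let $K$ be an admissible instance in which the star at $x$ occurs. Leaves of $P$ that are not sent to neighbours of $x$ meet only compatible edges. Sending them to distinct new variables of $K^+$ gives an occurrence of $P$ in $K^+$, a contradiction.

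If the centre is instead a new variable of $J^+$, then all edges of $P$ are compatible. So $P$ occurs in $K^+$ for every $K$, again a contradiction. ∎

## 3 Gadgets

A *link* is a fully specified constraint between two points of one variable and two points of another, of one of two types:

- in an *equality link*, the compatible pairs form a bijection;
- in a *nand link*, exactly one pair is incompatible, and the link *marks* the two points of that pair.

**Lemma 4.** *In an AC instance, let $p,q\in A_x$ satisfy $N_y(q)\not\subseteq N_y(p)$. If these two sets are incomparable under inclusion, then $p,q$ carry an equality link to $y$. If they intersect, then $p,q$ carry a nand link to $y$ that marks $p$. At least one of these cases applies.*

*Proof.* Take a point of $N_y(q)\setminus N_y(p)$, together with a point of $N_y(p)\setminus N_y(q)$ or of $N_y(p)\cap N_y(q)$, respectively. The last claim holds because $N_y(p)\neq\emptyset$. ∎

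**Definition 5.** The *adapter* is the star with a two-point centre, one equality link and one nand link. A *fork* is a star with a two-point centre and three links, provided that these are not three nand links marking the same central point.

The central points of a fork can always be named $0,1$ so that each of the first two links is an equality link or marks $0$, and the third is an equality link or marks $1$.

A *walk* is a sequence of variables $x_0,\dots,x_k$ with $x_t\ne x_{t-1}$ and $x_{t+1}\ne x_{t-1}$ wherever these are defined. Other repetitions are permitted.

**Definition 6.** In an instance, a *leg from $(\alpha_0,\beta_0;\gamma_0)$ via $x_1$* is a walk $x_0,\dots,x_k$, with $k\ge1$, together with points $\alpha_t,\beta_t,\gamma_t\in A_{x_t}$ such that $\alpha_k=\beta_k$ and, for $1\le t\le k$,
$$\alpha_t\sim\alpha_{t-1},\quad \beta_t\sim\beta_{t-1},\quad \gamma_t\sim\gamma_{t-1},\quad \alpha_t\not\sim\gamma_{t-1},\quad \beta_t\not\sim\gamma_{t-1}.$$
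The leg is *proper* if $\gamma_k$ is compatible with both or neither of $\alpha_{k-1},\beta_{k-1}$.

A *tripod* consists of three points $a_1,a_2,a_3$ of one variable and three legs, from $(a_2,a_3;a_1)$, $(a_1,a_3;a_2)$ and $(a_1,a_2;a_3)$, via three distinct variables. We call these legs 1, 2 and 3. The tripod is *proper* if all three are proper.

We may have $\alpha_t=\beta_t$ for $t<k$, but the conditions force $\gamma_t\notin\{\alpha_t,\beta_t\}$. Each step of a leg has two links, one on its $\alpha$ and $\gamma$ points and one on its $\beta$ and $\gamma$ points. A leg is proper exactly when the two links of its last step have the same type. A fork or tripod has *equality type*, or *nand type*, if all its links do.

A gadget is *allowed* if it appears in some admissible instance.

The *unfolding* of a tripod is a tree-shaped instance. It has a central variable with points $a_1,a_2,a_3$, and a separate variable with points $\alpha_t,\beta_t,\gamma_t$ for each position $t\geq1$ of each leg. The constraints along the legs are copied and all others are trivial. By Lemma 3, a tripod is allowed if and only if its unfolding is admissible. Likewise, a fork or adapter is allowed if and only if adding trivial constraints between its leaves gives an admissible instance.

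**Lemma 5.** *In an instance without the adapter, every fork and every proper tripod has equality type or nand type.*

*Proof.* This is immediate for forks. In a tripod, follow the sequences of points that start at $a_i$ and $a_j$ along legs $i$ and $j$. This gives a chain of links joining the ends of the two legs. Consecutive links are carried by the same pair of points to distinct variables, so they have the same type. Any two of the three chains end in the last step of a common leg. Since that leg is proper, the two chains have the same type. ∎

Two sets *overlap* if they intersect and are incomparable. Points $p,q\in A_x$ *agree outside $y$* if $N_z(p)=N_z(q)$ for all $z\notin\{x,y\}$. An instance is *tidy* if two points $p,q$ of one variable agree outside $y$ whenever $N_y(p)$ and $N_y(q)$ overlap.

**Lemma 6.** *If some tripod is allowed and some admissible AC instance is not tidy, then a proper tripod is allowed.*

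*Proof.* In the untidy instance, take $p,q\in A_x$ with overlapping supports at $y$, and a point $c\in N_z(p)\setminus N_z(q)$ with $z\notin\{x,y\}$. Take $c'\in N_z(q)$. Choose one point from each of $N_y(p)\setminus N_y(q)$, $N_y(p)\cap N_y(q)$ and $N_y(q)\setminus N_y(p)$.

The constraint between these three points and $p,q$ is isomorphic to the last step of any improper leg, with $p=\alpha_k$ and $q=\gamma_k$. In the unfolding of an allowed tripod, extend each improper leg by a copy of the step from $(p,p;q)$ to $(c,c;c')$. All legs are now proper, and the instance is admissible by Lemma 3. ∎

**Lemma 7.** *If a proper tripod is allowed, then so is one whose legs have length at most 64. Equality type and nand type can be preserved.*

*Proof.* A step is determined by the labels of the four edges left unspecified in Definition 6, and by whether $\alpha=\beta$ at each of its ends. So there are at most 64 kinds of step. If steps $t<t'$ of an unfolded leg are of the same kind, remove steps $t+1,\dots,t'$ and identify positions $t$ and $t'$. The kinds of the first and last steps are unchanged, and every new star is isomorphic to an old one. Apply Lemma 3 and repeat. ∎

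## 4 Sets of star patterns

**Theorem 1.** *Let $\mathcal F$ be a finite set of stars. Suppose that at least one of the following holds:*

1. *a fork and a proper tripod, both of equality type, are allowed;*
2. *a fork and a proper tripod, both of nand type, are allowed;*
3. *a fork, a proper tripod and the adapter are allowed.*

*Then $\mathrm{CSP}(\overline{\mathcal F})$ is NP-complete, even on instances whose domain sizes and degrees are at most three. Otherwise $\mathcal F$ is tractable.*

*Proof.* We first give the reductions, and then the algorithms.

### Intractability

In the unfolding of a tripod, choosing $a_i$ forces $\gamma_t$ all along leg $i$. It also permits every other leg to follow the sequence of points that starts at $a_i$. We obtain versions with fewer legs by deleting leg $i$ together with $a_i$.

Suppose that condition 1 holds. Along a leg of equality type, $\gamma_t$ is chosen if and only if $\gamma_{t-1}$ is. The unfolding therefore expresses that exactly one of its end variables takes its point $\gamma$.

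We reduce from Exact Cover by 3-Sets with each element in at most three sets, which is NP-complete [9, SP2]. Take a Boolean variable for each set. For each element, take a copy of the unfolding with one leg for each set containing that element. Identify the end of each leg with the variable of its set, with $\gamma$ meaning "chosen". This instance is solvable if and only if there is an exact cover. The star at a set variable occurs in the equality fork, by merging $\alpha_{k-1}$ and $\beta_{k-1}$ in each leg. All other stars occur in the unfolding. So the instance is admissible by Lemma 3.

Now suppose that condition 2 or 3 holds. If a leg ends with equality links, we are under condition 3. In that case, extend the leg by a nand link marking $\gamma_k$. The star at the old end occurs in the adapter, so the unfolding remains admissible. Every leg now ends with nand links, and the unfolding expresses that at least one end variable takes its point $\gamma$.

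We reduce from SAT with at most three distinct variables per clause and at most three occurrences per variable, which is NP-complete [11]. After removing pure literals and renaming, each variable occurs once negatively and once or twice positively. Assign its positive occurrences to the first two links of the allowed fork, and its negative occurrence to the third.

Take a Boolean variable for each SAT variable and a copy of the unfolding for each clause, with one leg per literal. If an occurrence is assigned to a nand link, identify the end of its leg with the Boolean variable. If it is assigned to an equality link, join the end of its leg to the Boolean variable by an equality link. In both cases, $\gamma$ corresponds to the value satisfying the literal.

This instance is solvable if and only if the formula is. The star at each Boolean variable occurs in the fork. The star at a joined end occurs in the adapter, and such ends arise only under condition 3. All other stars occur in the unfolding, so Lemma 3 applies again.

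For the rest of the proof, suppose that all three conditions fail. Then no fork is allowed, or no proper tripod is allowed, or the adapter is not allowed. By Lemma 2, it suffices to solve admissible instances in each case.

### Tractability without forks

**Lemma 8.** *Let $W$ be a set of words of length $n\ge3$ in which no position is constant and any two words differ in at most two positions. Then one of the following holds:*

- *some word $w$, not necessarily in $W$, differs from each member of $W$ in at most one position;*
- *$n=3$ and, after renaming the symbols in each position, $W=\{000,110,011,101\}$.*

*Proof.* Some two words differ in two positions, since otherwise only one position would vary. Name them $000\cdots0$ and $110\cdots0$. Call a word of $W$ *exceptional* if it has a non-zero symbol after the second position. Such words exist. Each begins with $01$ or $10$ and has exactly one later non-zero symbol.

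Suppose that all exceptional words have the same first two symbols, and let $w$ consist of those symbols followed by zeros. Exceptional words differ from $w$ in one position. Any other word differs from an exceptional word in a later position, and hence differs from $w$ in at most one position.

Otherwise both beginnings appear. Words with different beginnings must agree in all later positions, so there are exactly two exceptional words. Any other word has a beginning within distance one of both $01$ and $10$, that is, $00$ or $11$. This gives the second case. ∎

We use Cornuéjols' general factor theorem [7]. Suppose that each vertex $v$ of a graph has a set $B(v)$ of permitted degrees, and that $B(v)$ never omits two consecutive integers between its minimum and maximum. Then one can decide in polynomial time whether some spanning subgraph has all its degrees permitted.

**Lemma 9.** *Instances containing no fork can be solved in polynomial time.*

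*Proof.* Apply AC and neighbourhood substitution to convergence. Represent $p\in A_x$ by the word $(N_y(p))_y$, indexed by the neighbours of $x$. By AC, no position is constant.

Suppose that two points differ in at least three positions. By Lemma 4, they carry a link to each of the corresponding variables. If their supports are incomparable at one of these, we obtain an equality link and hence a fork. Otherwise their supports are nested everywhere. Since neither point can be substituted for the other, each is marked by some link, and again we obtain a fork. So Lemma 8 applies at every variable $x$ of degree at least three.

For such an $x$ and each neighbour $y$, define a bit $b_y(p)$. In the first case of Lemma 8, it is $1$ exactly when the word of $p$ differs from $w$ at $y$. In the second case, it is the renamed symbol. The set $R_x$ of bit vectors of points of $A_x$ consists of all vectors whose weight lies in one of the sets $\{1\}$, $\{0,1\}$ or $\{0,2\}$. Moreover:

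> $(*)$ If points $p_y\in A_x$ satisfy $(b_y(p_y))_y\in R_x$, then some $p\in A_x$ has $N_y(p)=N_y(p_y)$ for every neighbour $y$.

In the first case, take the point $p_y$ whose bit is $1$, or the point with word $w$ if all bits are $0$. In the second case, the bits determine the supports.

Replace each such $x$ by one copy per neighbour $y$. This copy takes part only in the constraint towards $y$, and carries the bit $b_y$. The new instance is a union of paths and cycles, and each component contains at most two copies. By dynamic programming, compute the relation that each component imposes on its bits, rejecting if a component has no solution. By $(*)$, applied to one variable at a time, the original instance is solvable if and only if these relations and the relations $R_x$ can be satisfied together.

Each bit appears in exactly two relations, so we can view relations as vertices and bits as edges. A binary Boolean relation is either a product of unary relations, or depends only on the weight of its argument vector after at most one argument is negated. A negation is a vertex of degree two with permitted set $\{1\}$. Parallel edges can be subdivided by vertices with permitted set $\{0,2\}$. All permitted sets are subsets of $\{0,1,2\}$, so the general factor theorem applies. ∎

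### Tractability without proper tripods

**Lemma 10.** *Let $I$ be a SAC instance. Suppose that (a) $I$ contains no tripod, or (b) $I$ is tidy and contains no proper tripod. Then $I$ has a solution.*

*Proof.* Call a leg *good* if we are in case (a), or if we are in case (b) and the leg is proper. No tripod has three good legs.

A set $S\subseteq A_y$ is *closed via $x$* if, for all $\alpha,\beta\in S$ (possibly equal) and all $\gamma\in A_y\setminus S$, there is a good leg from $(\alpha,\beta;\gamma)$ via $x$. We will enlarge each set $N_y(p)$ to a closed set, find an assignment consistent with the enlarged sets, and then repair that assignment.

*Step 1: enlarging supports.* In case (b), call $p\in A_x$ *loose towards $y$* if $N_y(p)$ overlaps $N_y(q)$ for some $q\in A_x$. In case (a), no point is called loose.

A point is loose towards at most one variable. Indeed, suppose that the supports of $p$ overlap those of $q$ at $y$, and those of $r$ at $z\ne y$. Tidiness gives $N_y(r)=N_y(p)$, so $N_y(r)$ overlaps $N_y(q)$. Tidiness then gives $N_z(r)=N_z(q)=N_z(p)$, a contradiction.

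For $p\in A_x$ and $y\neq x$, define sets $U_y^k(p)\subseteq A_x$ as follows. Put $U_y^k(p)=\{p\}$ if $k=0$ or $p$ is not loose towards $y$. Otherwise put
$$U_y^k(p)=\bigcap_{z\notin\{x,y\}}\ \bigcap_{c\in N_z(p)}N_x\bigl(U_x^{k-1}(c)\bigr),$$
where an empty intersection means $A_x$. By induction, these sets contain $p$ and increase with $k$. They therefore stabilise at sets $U_y(p)$. Put $S_y(p)=N_y(U_y(p))$, which contains $N_y(p)$.

We will need the following transitivity property:
$$q\in U_y^k(p)\ \text{ and }\ r\in U_y^k(q)\quad\Longrightarrow\quad r\in U_y^k(p).\tag{1}$$
This is trivial if $q=p$ or $r=q$. Otherwise $k\ge1$ and both $p$ and $q$ are loose towards $y$. Let $c\in N_z(p)$ with $z\notin\{x,y\}$. Then $q$ has a support $c'\in U_x^{k-1}(c)$, and $r$ has a support $c''\in U_x^{k-1}(c')$. By induction on $k$, we have $c''\in U_x^{k-1}(c)$. This proves (1).

*Step 2: closed sets.* We claim that $S_y(p)$ is closed via $x$ for every $p\in A_x$. We show by induction on $k$, for all $p$ and $y$ together, that a good leg from $(\alpha,\beta;\gamma)$ via $x$ exists whenever $\alpha,\beta\in N_y(U_y^k(p))$ and $\gamma\in A_y\setminus S_y(p)$.

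Choose supports $\alpha',\beta'\in U_y^k(p)$ of $\alpha,\beta$, and any support $\gamma'\in A_x$ of $\gamma$. Then $\alpha',\beta'\not\sim\gamma$, so $(\alpha',\beta';\gamma')$ is a valid first step. Also $\gamma'\notin U_y(p)$.

If $p$ is not loose towards $y$, then $\alpha'=\beta'=p$ and we have a leg of length one. In case (b) it is proper, since otherwise $N_y(\gamma')$ would overlap $N_y(p)$.

If $p$ is loose towards $y$, then $\gamma'\notin U_y(p)$ gives a variable $z\notin\{x,y\}$ and a point $c\in N_z(p)$ with $\gamma'\notin S_x(c)$. When $k=0$, we have $\alpha'=\beta'=p$, and $(c,c;\gamma'')$ completes a proper leg for any $\gamma''\in N_z(\gamma')$. When $k\ge1$, we have $\alpha',\beta'\in N_x(U_x^{k-1}(c))$, and the induction hypothesis gives a good continuation via $z$. This proves the claim.

Closedness also propagates:

> $(**)$ If $M_1,\dots,M_h\subseteq A_x$ are closed via variables other than $y$, then $N_y(M_1\cap\dots\cap M_h)$ is closed via $x$.

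To see this, take $\alpha,\beta$ in the latter set and $\gamma$ outside it. Choose supports $\alpha',\beta'\in\bigcap_i M_i$ of $\alpha,\beta$, and any support $\gamma'\in A_x$ of $\gamma$. Then $\alpha',\beta'\not\sim\gamma$, and $\gamma'$ lies outside some $M_i$. Closedness of that $M_i$ supplies the rest of the leg.

*Step 3: a weak solution.* We construct an assignment $s$ on a growing set $X$ of variables, starting from $X=\emptyset$. Let $Y$ be the set of remaining variables. We maintain two properties.

- (I1) For distinct $x,x'\in X$, some point of $U_{x'}(s(x))$ is compatible with some point of $U_x(s(x'))$.
- (I2) For every walk $x,y_1,\dots,y_r,x'$ with $r\geq1$, ends in $X$ and interior in $Y$, there are points $b_i\in A_{y_i}$ with $b_1\sim\dots\sim b_r$, $b_1\in S_{y_1}(s(x))$ and $b_r\in S_{y_r}(s(x'))$.

Fix $v\in Y$ and $d\geq0$. Form the tree whose nodes are the walks in $Y$ that start at $v$ and have length at most $d$, each joined to its one-step extensions. Label each node by its last variable. At every node attach, for each $x\in X$, an extra leaf labelled $x$, called a *pin*. The neighbours of any node have distinct labels.

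A *valuation* gives every node other than the pins a point of its label, so that adjacent nodes receive compatible points. It *satisfies* a pin labelled $x$, attached to a node labelled $y$, if the point at that node lies in $S_y(s(x))$. By AC, a valuation of a subtree extends to the whole tree. Hence any one pin can be satisfied, and by (I2) so can any two.

Suppose that no valuation satisfies all pins, and take a minimal set $\Pi$ of pins that cannot be satisfied together. Then $|\Pi|\ge3$. Since pins are leaves, there is a node $w$ whose removal leaves $h\ge3$ components meeting $\Pi$. Let $M_i$ be the set of points at $w$ that extend to the $i$th of these components while satisfying its pins in $\Pi$.

By Step 2 and induction on depth using $(**)$, each $M_i$ is closed via the label of the corresponding neighbour of $w$. The sets $M_1,\dots,M_h$ have no common point, but by minimality any $h-1$ of them do. For $i=1,2,3$, choose $a_i\in\bigcap_{j\ne i}M_j$. Then $M_i$ omits $a_i$ and contains the other two chosen points. This gives a tripod with three good legs, a contradiction.

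So for every $d$, some valuation satisfies all pins. The sets of possible points at the root are non-empty and decrease with $d$. Choose a point $p$ belonging to all of them, set $s(v)=p$, and move $v$ to $X$.

The pins at the root give (I1). For (I2), only walks with $v$ as an end are new. If exactly one end is $v$, use a valuation of sufficient depth with $p$ at the root. If both ends are $v$, then SAC gives an AC subinstance in which $v$ has the single point $p$, and we follow supports along the walk in that subinstance. We eventually obtain a total assignment satisfying (I1).

*Step 4: repair.* The *rank* of a pair of variables $\{x,y\}$ is the least $k$ for which there are compatible points $a\in U_y^k(s(x))$ and $b\in U_x^k(s(y))$. All ranks are finite by (I1). If they are all zero, then $s$ is a solution.

Otherwise, take a pair of maximum rank $k>0$ and replace $s(x),s(y)$ by such points $a,b$. This pair now has rank zero. Consider a pair $\{x,z\}$ with $z\ne y$, of previous rank $l$, and let $p$ be the previous value of $s(x)$. If $a=p$, its rank is unchanged.

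If $a\ne p$, then $p$ is loose towards $y$, and hence not towards $z$. So $p$ itself has a support $c\in U_x^l(s(z))$. Since $a\in U_y^k(p)$, the point $a$ has a support in $U_x^{k-1}(c)$. By (1), the new rank of $\{x,z\}$ is at most $\max(l,k-1)$.

The same holds for pairs $\{y,z\}$. Thus no rank exceeds $k$, and fewer pairs have rank $k$. Repeating this operation produces a solution. ∎

Suppose now that no proper tripod is allowed. Establish SAC on an admissible instance, and assume that no domain becomes empty. If the result is tidy, it is solvable by Lemma 10(b). If it is not tidy, it contains no tripod by Lemma 6, and is solvable by Lemma 10(a). So SAC decides admissible instances.

### Tractability without the adapter

In this last case, no admissible instance contains the adapter. Lemmas 11–13 concern an AC instance without the adapter.

**Lemma 11.** *Let $p,q\in A_x$, and let $x,y,z$ be distinct variables.*

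1. *If $N_y(p),N_y(q)$ are incomparable, then $N_z(p),N_z(q)$ are equal or disjoint.*
2. *If $N_y(p),N_y(q)$ intersect and differ, then $N_z(p),N_z(q)$ are comparable.*

*In particular, the instance is tidy.*

*Proof.* A failure of either statement gives the adapter, by Lemma 4. If the supports overlap at $y$, both statements apply. Non-empty comparable sets are not disjoint, so the supports at $z$ are equal. ∎

A *block* of the constraint on $x,y$ is a connected component of the bipartite graph of its compatible edges. Two points of $A_x$ are *equivalent* if, for every $y\neq x$, they lie in the same block of the constraint on $x,y$.

**Lemma 12.** *Suppose that $p,q\in A_x$ and $p',q'\in A_y$ lie in one block and form an equality link, with $p\sim p'$ and $q\sim q'$. Then $p,q$ agree outside $y$, or $p',q'$ agree outside $x$.*

*Proof.* Take a shortest path $v_0,\dots,v_r$ in the block from $\{p,p'\}$ to $\{q,q'\}$. Then $r\ge2$, and by symmetry we may assume $v_0=p'$. Put $v_{-1}=p$, and let $v_{r+1}$ be the member of $\{q,q'\}$ other than $v_r$. By minimality and bipartiteness, $v_{-1},\dots,v_{r+1}$ is an induced path.

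For $0\le i\le r-2$, the supports of $v_i$ and $v_{i+2}$ in this constraint therefore overlap. By tidiness, these two points have the same supports at every variable other than $x,y$. If $r$ is even, it follows that $p'$ and $q'$ agree outside $x$.

If $r$ is odd, then $v_1$ and $q$ agree outside $y$. The sets $N_y(p)$ and $N_y(v_1)$ intersect and differ. So for $z\notin\{x,y\}$, Lemma 11(2) shows that $N_z(p)$ is comparable with $N_z(v_1)=N_z(q)$. By Lemma 11(1), $N_z(p)$ and $N_z(q)$ are also equal or disjoint. Hence they are equal. ∎

**Lemma 13.** *If equivalent points $p,q\in A_x$ have disjoint supports at two distinct variables, then deleting $q$ preserves solvability.*

*Proof.* By Lemma 11(1), the supports of $p$ and $q$ are equal or disjoint at every variable. Let $s$ be a solution with $s(x)=q$. At each $y$ where the supports are disjoint, choose $p'\in N_y(p)$. The points $p,q,p',s(y)$ form an equality link within one block. Since $p,q$ do not agree outside $y$, Lemma 12 shows that $p'$ and $s(y)$ agree outside $x$.

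Replace $s(y)$ by $p'$ at these variables, one at a time. All constraints not involving $x$ remain satisfied. Finally, replace $q$ by $p$. ∎

Call an admissible instance *pure* if all its forks and proper tripods have equality type, or all have nand type. Since conditions 1 and 2 of the theorem fail, a pure instance contains no fork or contains no proper tripod. In the first case we solve it by Lemma 9. In the second, SAC decides it by Lemmas 11 and 10(b). It remains to split an admissible instance into pure ones.

Apply AC and Lemma 13 to convergence, and call the result $I$. By Lemma 11(1), two equivalent points of $I$ cannot carry equality links to two distinct variables.

Consider a block of the constraint on $x,y$ that is *incomplete*, meaning that it is not a complete bipartite graph. We claim that each of its sides is a single equivalence class. Each side is a union of classes by definition. On the side of $x$, join two points when their supports at $y$ intersect and differ. The resulting graph is connected, because the block is connected and these supports are not all equal. By Lemma 11(2), joined points have intersecting supports at every other variable, so they are equivalent. This proves the claim.

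The *inner instance* has one variable for each equivalence class, with that class as its set of points. Its non-trivial constraints are the incomplete blocks. The neighbours of a class come from distinct variables of $I$, so each star of the inner instance occurs in $I$. It is therefore admissible. No pair of its points carries equality links to two variables, so it has no fork or tripod of equality type. By Lemma 5, it is pure.

The *outer instance* has the variables of $I$, with the equivalence classes as its points. Two classes are compatible when they lie in the same block. Its star at $x$ occurs in $I$, as follows. First choose a representative of each class at $x$. For a class at $y$ lying in a complete block of the constraint on $x,y$, choose any representative. For a class in an incomplete block, choose a support of the representative on the other side. These choices preserve all edge labels. So the outer instance is admissible. It contains no nand link, and is therefore pure.

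We solve each connected component of the inner instance. We delete from the outer instance all classes belonging to unsolvable components, and solve what remains.

To verify this algorithm, observe that an outer solution which uses one side of an incomplete block must use the other side. The classes it uses therefore form a union of inner components. A solution of $I$ gives an outer solution and solves each of these components. Conversely, take an outer solution whose components are solvable, and combine solutions of those components. Any two chosen points lie in one block. They are compatible either because the block is complete or because it is an inner constraint. So they form a solution of $I$.

This completes the proof of Theorem 1. ∎

**Corollary 1.** *Every finite set of star forests, and in particular every finite set of two-constraint patterns, is tractable or intractable. There is an algorithm that determines which case of the classification applies.*

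*Proof.* Apply Theorem 1 to each selection and use Lemma 1. By Lemma 7, the conditions of the theorem require testing only finitely many explicit instances for admissibility. ∎

## 5 Two-constraint patterns

We describe a point of a leaf by its edges to the centre. For example, $\bar e f g$ denotes a point incompatible with $e$ and compatible with $f$ and $g$. A vertical bar separates the two leaves. The five patterns of [5] are
$$T_1=(\bar ef\mid\bar ef),\qquad T_2=(ef,\ \bar e\mid\bar ef),\qquad T_3=(ef,\ \bar e\mid e\bar f),$$
$$T_4=(\bar efg\mid\bar fg),\qquad T_5=(\bar ef\mid e\bar f).$$
Their list also contains $2I$, which consists of two incompatible edges on four distinct variables.

In [5], a pattern $P$ *reduces* to $P'$ if $P'$ can be obtained from it by extension, merging, and deletion of points whose only edge is a compatible one. We need only one consequence: every AC instance containing $P'$ then contains $P$ (Lemma 2 of the 2012 version).

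Consider the pattern
$$Q=(\bar efg\mid\bar fg,\ e\bar f).$$
Both $T_4$ and $T_5$ occur in $Q$. So the class defined by $Q$ contains both of their classes, and hence all instances with zero-one-all constraints [4].

**Theorem 2.** *SAC decides the instances in which $Q$ does not occur. The pattern $Q$ does not reduce to any of $T_1,\dots,T_5,2I$.*

*Proof.* By Lemma 10(a), it suffices for the first claim to find $Q$ in every tripod. Choose a leg, and let $t\geq1$ be least such that one of $\alpha_t,\beta_t$ is compatible with both $\alpha_{t-1}$ and $\beta_{t-1}$. Put $(e,f,g)=(\gamma_{t-1},\beta_{t-1},\alpha_{t-1})$. The point just found has the form $\bar efg$.

If $t\ge2$, then $\gamma_{t-2}$ has the form $e\bar f$, and $\alpha_{t-2}$ has the form $\bar fg$ by minimality of $t$. If $t=1$, the first step of the leg whose point $\gamma_0$ is $f$ supplies these two points.

For the second claim, no two of $e,f,g$ can be merged, so $Q$ occurs in no Boolean instance. However, $T_1$ and $T_2$ occur in two nand links marking the same central point. The patterns $T_3$ and $T_5$ occur in two nand links marking different central points, and $2I$ occurs in two disjoint nand links. Adding trivial constraints makes each of these a Boolean AC instance.

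Finally, $T_4$ occurs in the AC instance $(\bar efg,\ efg\mid\bar e\bar fg,\ efg)$, with a trivial constraint between the leaves. An occurrence of $Q$ there would have to send $\bar efg$ to itself, and hence $e$ to $e$. But the only support of $e$ in the second leaf has no incompatible edge. ∎

The only merge possible in $Q$ gives $(\bar efg\mid e\bar fg)$, which is intractable by [5]. Thus the classification of [5] must be read as a statement about irreducible patterns, as it is in [1]. This restriction does not appear in the statement of Theorem 1 of the 2012 version, and Theorem 2 shows that it is needed.

Our criterion also explains why the five known patterns are tractable. We keep the notation of the last proof.

- $T_1$ occurs in every fork.
- $T_4$ and $T_5$ occur in every tripod. So does $T_3$: use the central pair $(g,f)$ if $\gamma_t\not\sim g$, use $(e,f)$ if $\gamma_t\sim f$, and otherwise exchange the roles of $f$ and $g$.
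- $T_2$ occurs in the adapter and in the nand fork. It also occurs in every tripod of equality type, on the central pair $(f,g)$.

A set can be tractable only through the joint effect of its members. Let $Q'$ be $Q$ with a point $efg$ added to its first leaf. Taking $\gamma_t$ for this point shows that $Q'$ occurs in every tripod of nand type. By Theorem 1, the set consisting of the equality fork, $Q'$ and the adapter is therefore tractable. Its class contains all 2SAT instances with at most one clause per pair of variables. It also contains the encoding of perfect matching in general graphs in which each vertex chooses an incident edge, and the two ends of each edge must agree on whether it is chosen. Omitting the first, second or third pattern makes condition 1, 2 or 3 hold, respectively. In each case, a tripod with legs of length one is a witness.

Finally, a finite list of tractable patterns still exists when mergeable patterns are included.

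**Corollary 2.** *For each $n$ there is a finite list of tractable stars on $n$ variables such that every star on $n$ variables either occurs in a member of the list, and so is tractable, or is intractable.*

*Proof.* Take $m=n$. By Lemma 7, there are fixed finite sets of instances $H_1,\dots,H_r$ such that some condition of Theorem 1 holds exactly when all members of some $H_j$ are admissible.

For each $j$, choose $J\in H_j$ and an ordered list of $n$ distinct variables of $J^+$. Let $W_j$ be the star formed by these variables and all edges between the first of them and the others. Form the product $W$ of the $W_j$. Its points at the $i$th variable are tuples of points at the $i$th variables of the $W_j$. Two tuples are compatible, or incompatible, when they are so in every coordinate.

There are finitely many such products. Each occurs in all its factors, so it is tractable by Theorem 1. If no condition of Theorem 1 holds for a star $P$ on $n$ variables, then we can choose every $W_j$ to contain $P$, with the variables in corresponding order. Then $P$ occurs in their product. ∎

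## 6 Conclusion

We have classified all finite sets of forbidden star forests, with no irreducibility assumption and no bound on domain size. The lists in Corollary 2 are far from minimal, and it would be useful to determine the maximal tractable two-constraint patterns explicitly. Two extensions remain open. One is to allow disequalities between points, which would prevent the merging used in our reductions. The other is to allow arbitrary tree-shaped patterns, for which admissibility can no longer be tested one variable at a time.
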